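# A Doubling-Time Limit for Robust Feedback with Input Delay near the Open-Loop Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long an input delay can be if some feedback, of any kind, is to stabilize a discrete-time linear system with arbitrarily time-varying multiplicative uncertainty. The nominal plant is Schur stable and the uncertainty bound is slightly above the open-loop margin, so that the joint spectral radius $\rho$ of the plant is slightly above 1. We prove that, as $\rho\downarrow1$, no causal controller tolerates a delay beyond $(1+o(1))\ln2/\ln\rho$, the worst-case doubling time. Suppose further that the plant at the margin has bounded products and a dominant product with a unique, simple, real leading eigenvalue, and that a rank condition holds. Then the longest tolerable delay is asymptotic to $\ln(1/\gamma)/\ln\rho$, for an explicit $\gamma\in[1/2,1)$. If the dominant product is a single matrix, this limit is attained by a linear predictor feedback built on the worst-case parameter value. For scalar plants with nominal pole in $(0,1)$, the optimal delay is of order $(\rho-1)^{-1}$, while any design with a quadratic Lyapunov function tolerates only $O((\rho-1)^{-1/2})$.

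## 1. Introduction

Karafyllis and Krstic [8] studied predictor feedback for uncertain discrete-time systems, including

$$x(t+1)=(A+d(t)G)x(t)+Bu(t-r),\qquad x(t)\in\Re^n,\ u(t)\in\Re^m,\ |d(t)|\le a. \tag{1.1}$$

Here $r\ge1$ is a known integer and $d$ is an unknown sequence. They showed by example that the tolerable bound $a$ falls as $r$ grows, and they recovered part of the loss by a Lyapunov redesign. They attributed the loss to the control problem rather than to the predictor, and left open the choice of the nominal parameter value on which the predictor is built.

Testing this explanation requires a bound that holds for all controllers. The closest results that we know are of four kinds.

1) Sufficient conditions for particular predictor-based controllers are given in [4,8]. Quadratic stabilization is tied to $H_\infty$ control in [9], and $H_\infty$ limits caused by delay go back to [3].

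2) For fixed $a$ and $r$, stabilizability can be characterized by polyhedral Lyapunov functions for an extended system [2]. The dimension of that system grows with $r$.

3) When $d$ is white noise, mean-square stabilizability is characterized in [17]. For constant unknown parameters and no delay, nonlinear dynamic feedback stabilizes every compact set of stabilizable plants [14].

4) The delay margin problem [11,13] concerns linear time-invariant controllers and an unknown delay. Limits valid for all feedback laws are obtained in [16], for delay-free plants with an unknown Lipschitz nonlinearity.

With $y_i(t)=u(t-r-1+i)$ and $z=(x,y_1,\dots,y_r)$, system (1.1) takes the form

$$z(t+1)=F(d(t))z(t)+Hu(t), \tag{1.2}$$

where $F$ is affine in $d$. A *causal controller* is any rule that determines $u(t)$ from $t$, the initial condition and $d(0),\dots,d(t-1)$. We call (1.1) *stabilizable* if, for every $x(0)$ and with $u(t)=0$ for $t<0$, some causal controller achieves $\sup_d|x(t)|\to0$. This property is preserved when $a$ or $r$ is decreased.

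Let $R(a)$ be the supremum of the delays, and $a_r$ the supremum of the bounds, for which (1.1) is stabilizable. Let $\rho(a)$ be the joint spectral radius of $\{A+aG,A-aG\}$, that is, the worst-case open-loop growth rate. It is continuous and nondecreasing in $a$ [7]. If $A$ is Schur, the open-loop margin is $a_\infty:=\sup\{a:\rho(a)<1\}$, and below it every delay is tolerable. Our question is: *how long a delay can be tolerated just above $a_\infty$, and by which feedback?*

- Section 2 gives an obstruction to all causal controllers. It implies that $R(a)$ is asymptotically at most the doubling time (Theorem 2.3). It also gives the optimal margin for the unit-delay example of [8].
- Section 3 contains the main result. Under a dominance hypothesis and a rank condition, Theorem 3.1 gives the exact asymptotics of $R(a)$ and $a_r$.
- Section 4 shows that a linear predictor feedback attains the limit when the dominant product has length one (Theorem 4.1). For scalar plants it compares this feedback with the designs of [8] (Theorem 4.2).

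*Notation.* The Euclidean norm and its induced norm are written $|\cdot|$, a prime denotes transposition, and $\operatorname{spr}$ is the spectral radius. We write $\Phi(t,s)$ for the transition matrix from time $s$ to time $t$. The matrix $B$ has full column rank. The letter $C$, and constants implied by $O(\cdot)$ in Section 3, depend only on $A,G,B$.

## 2. An Obstruction for All Causal Controllers

Our notion of stabilizability is weak, which makes impossibility results strong. The first lemma shows that it nevertheless yields feedback laws of the kind used in [8]. The argument is of a standard type (compare [2]).

**Lemma 2.1:** *If (1.1) is stabilizable, then there is a continuous feedback $u=K(z)$, homogeneous of degree 1, that makes the origin of (1.2) robustly globally exponentially stable.*

**Proof:** Since $B$ has full column rank, uniform convergence of $x$ implies that of $z$. Applying $r$ zero inputs makes all $y_i$ zero, and controllers for a basis of $\Re^n$ can be superposed. Hence there is a time $T$ within which every $z(0)$ can be halved in norm, with intermediate states bounded by a fixed multiple of $|z(0)|$, for all sequences with values $\pm a$. Therefore

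$$V(z):=\inf_{\text{causal controllers}}\ \sup_{d(\cdot)\in\{\pm a\}}\ \sum_{t\ge0}|z(t)|,\qquad z(0)=z,$$

is finite. By superposition it is a norm, and dynamic programming gives

$$\min_u\max_\pm V(F(\pm a)z+Hu)=V(z)-|z|\le(1-c)V(z)$$

for some $c\in(0,1)$. Every minimizer satisfies $|u|\le V(z)$.

Let $K(z)$ be the unique minimizer of $\max_\pm V(F(\pm a)z+Hu)^2+\eta|u|^2$, where $\eta>0$ and $(1-c)^2+\eta<1$. It is continuous and homogeneous of degree 1. Under this feedback $V^2$ contracts by the factor $(1-c)^2+\eta$ for $d=\pm a$, and by convexity for all $|d|\le a$. ◁

**Lemma 2.2 (the half-difference lemma):** *Suppose that (1.1) is stabilizable. Let $k\ge1$ and $p\ge0$ satisfy $2k+p\le r+2$. For $i\ge0$ put*

$$D_i=\tfrac12N_i(M_i^+-M_i^-), \tag{2.1}$$

*where $M_i^\pm$ are products of $k$, and $N_i$ is a product of $p$, matrices $A+dG$ with $|d|\le a$. Then $D_{j-1}\cdots D_0\to0$ as $j\to\infty$.*

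**Proof:** Put $T=k+p$, and fix $x(0)$ and a stabilizing causal controller. For $s\in\{\pm1\}^j$, use the parameter sequence that produces $M_i^{s_i}$ in the first $k$ steps of $[iT,(i+1)T)$ and $N_i$ in the remaining $p$ steps. Then

$$x^s(jT)=\Phi^s(jT,0)x(0)+\sum_{t=r}^{jT-1}\Phi^s(jT,t+1)Bu^s(t-r). \tag{2.2}$$

The matrix $\Phi^s(jT,t+1)$ does not depend on $s_i$ if $t\ge iT+k-1$. By causality, $u^s(t-r)$ does not depend on $s_i$ if $t\le iT+r$.

Each interval $[iT+k-1,\,iT+r]$ contains $r+2-k\ge T$ integers, and $k-1\le r$. So these intervals, for $0\le i<j$, cover $[r,jT-1]$. Every term of the sum in (2.2) is thus independent of at least one sign. Multiplying by $s_0\cdots s_{j-1}$ and averaging over $s$ removes all these terms:

$$2^{-j}\sum_s s_0\cdots s_{j-1}\,x^s(jT)=D_{j-1}\cdots D_0\,x(0).$$

The left side tends to zero for every $x(0)$. ◁

**Theorem 2.3:** *Suppose that $A$ is Schur and $a_\infty<\infty$. For every $\varepsilon>0$ there is $\eta>0$ such that (1.1) is not stabilizable when $a_\infty<a<a_\infty+\eta$ and $\rho(a)^r\ge2+\varepsilon$.*

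**Proof:** Put $A$ and $G$ in a common block triangular form with irreducible diagonal blocks. For each $a>0$, some block has joint spectral radius $\rho=\rho(a)$ [7]. It suffices to contradict Lemma 2.2 in that block, which we again denote by $A,G$. By Barabanov's theorem [1], there is a norm with $\max_\pm\|(A\pm aG)x\|=\rho\|x\|$ for all $x$.

After scaling, these norms are equivalent to $|\cdot|$ uniformly for $a\in[a_\infty,a_\infty+1]$ (compare [15]). Indeed, let $|x|=1$ and let $M$ range over the products of fewer than $n$ factors $A\pm aG$, including $I$. By irreducibility and compactness, the convex hull of the vectors $\pm Mx$ contains a Euclidean ball of fixed radius $c$. Hence $c\max_{|y|=1}\|y\|\le\rho^{n-1}\|x\|$. In particular, $\|A^kx\|\le C|A^k|\,\|x\|$.

Fix $k$ with $(2+\varepsilon)(1-C|A^k|)>2$. Since $\rho(a)\to1$ as $a\downarrow a_\infty$, for small $\eta$ the condition $\rho^r\ge2+\varepsilon$ forces $p:=r+2-2k\ge0$. Given $x$, choose products $M$ and $N$, of lengths $k$ and $p$, with $\|NMx\|=\rho^{k+p}\|x\|$. Then $D=\frac12N(M-A^k)$ has the form (2.1), and for small $\eta$

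$$\|Dx\|\ge\tfrac12\rho^{r+2-k}(1-C|A^k|)\|x\|\ge\|x\|.$$

Repeating this choice gives products $D_{j-1}\cdots D_0$ that do not tend to zero. ◁

**Example 2.4:** Lemma 2.2 does not require $A$ to be Schur. Consider the example of [8], with $A=G=B=1$. There the predictor feedback has margin at most $1/(r+1)$, and the redesign reaches $a=0.535$ for $r=1$.

With $k=1$ and $p=r$, Lemma 2.2 shows that $a(1+a)^r<1$ is necessary. With $a=c/r$, $k=\lfloor r/3\rfloor$ and $p=r+2-2k$, the number $\frac12(1+a)^p\big((1+a)^k-(1-a)^k\big)$ tends to $\frac12(e^{2c/3}-1)$. This limit exceeds 1 when $c>\frac32\ln3$.

For a lower bound we use a classical $H_\infty$ design, in the spirit of [3]. Put $\theta=\pi/(2r+3)$ and $s_j=\sin((j+1)\theta)$, and define $u$ by

$$\sum_{j=0}^rs_ju(t-j)=-s_rx(t).$$

Since $s_j-s_{j-1}=2\sin(\theta/2)s_{r-j}$, the transfer function from $dx$ to $x$, in the backward shift $\zeta$, is

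$$\frac{\zeta\sum_{j=0}^r s_j\zeta^j}{2\sin(\theta/2)\sum_{j=0}^r s_{r-j}\zeta^j}.$$

The denominator is the closed-loop characteristic polynomial. Its coefficients are positive and strictly decreasing, so it has no zeros in $|\zeta|\le1$. On $|\zeta|=1$ the two sums have equal modulus. The small-gain theorem gives $a_r\ge2\sin(\pi/(4r+6))$. Together, the bounds yield

$$a_1=\frac{\sqrt5-1}{2},\qquad \frac\pi2\le\liminf_{r\to\infty} ra_r\le\limsup_{r\to\infty} ra_r\le\frac32\ln3 .$$

The last two constants differ by less than 5%. ◁

## 3. The Exact Delay Limit

A *word* $\omega=(\omega_0,\dots,\omega_{k-1})$ is a finite sequence of signs, of length $|\omega|=k$. Put

$$M_\omega(a)=(A+\omega_{k-1}aG)\cdots(A+\omega_0aG),\qquad M_\omega=M_\omega(a_\infty).$$

The empty word gives $I$. We make the following assumption.

**(H1)** *The matrix $A$ is Schur, $a_\infty<\infty$, and the products $M_\omega$ are bounded. There are $q\in(0,1)$ and a sign sequence $(\sigma_j)_{j\in\mathbb Z}$ of least period $\ell$ with two properties. First, $\Pi:=M_{(\sigma_0,\dots,\sigma_{\ell-1})}$ has an algebraically simple eigenvalue $\varsigma=\pm1$, and its other eigenvalues lie in the open unit disc. Second, $\operatorname{spr}M_\omega\le q$ for every nonempty word that is not a power of a cyclic shift of $(\sigma_0,\dots,\sigma_{\ell-1})$.*

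In the terminology of Guglielmi and Protasov [5], $\Pi$ is a *dominant product* with a unique simple real leading eigenvalue. Their polytope algorithm certifies dominance, and their experiments suggest that it is typical. Boundedness is automatic if $A$ and $G$ have no common nontrivial invariant subspace.

Take right and left eigenvectors $v_0,w_0$ of $\Pi$ for $\varsigma$, with $w_0'v_0=1$. Extend them to all $j\in\mathbb Z$ by

$$v_{j+1}=M_{(\sigma_j)}v_j,\qquad w_j'=w_{j+1}'M_{(\sigma_j)},\qquad (v_{j+\ell},w_{j+\ell})=\varsigma(v_j,w_j). \tag{3.1}$$

We call $(\sigma_i,\dots,\sigma_{i+k-1})$ a *run of phase $i$*. For some $\vartheta<1$, its product satisfies

$$S_{i,k}=v_{i+k}w_i'+O(\vartheta^k). \tag{3.2}$$

The second assumption says that the input can act on the $\ell$ phases independently.

**(H2)** *The $\ell\times\ell m$ matrix with blocks $w_{i+t+1}'B$, $0\le i,t<\ell$, has rank $\ell$.*

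For $\ell=1$ this reads $w_0'B\ne0$. Define

$$\gamma:=\tfrac12\sup\big\{w_j'(M_\omega-M_{\tilde\omega})v_i:\ |\omega|=|\tilde\omega|,\ i,j\in\mathbb Z\big\}. \tag{3.3}$$

**Theorem 3.1:** *Suppose that (H1) and (H2) hold. Then $1/2\le\gamma<1$. For every $\varepsilon>0$ there is $\eta>0$ such that, for $a_\infty<a<a_\infty+\eta$:*

**(i)** *system (1.1) is not stabilizable if $\gamma\rho(a)^r\ge1+\varepsilon$;*

**(ii)** *system (1.1) is stabilizable if $\gamma\rho(a)^r\le1-\varepsilon$.*

*Moreover, the derivative $\dot\rho$ of $\rho$ at $a_\infty$ equals $\ell^{-1}\sum_{j=0}^{\ell-1}\sigma_jw_{j+1}'Gv_j$ and is positive, and*

$$\lim_{a\downarrow a_\infty}\rho(a)^{R(a)}=\frac1\gamma,\qquad a_r=a_\infty+\frac{\ln(1/\gamma)}{\dot\rho\,r}+o\Big(\frac1r\Big). \tag{3.4}$$

**Remark 3.2:** The constant $\gamma$ does not depend on $B$. If $A\pm a_\infty G$ are entrywise nonnegative, then $v_j,w_j$ can be taken nonnegative, and Lemma 3.3(a) below gives $0\le w_j'M_\omega v_i\le1$. In that case $\gamma=1/2$, and the longest tolerable delay is asymptotic to the doubling time. For the scalar plant $A=\lambda\in(0,1)$, $G=B=1$, one finds $\gamma=\max(1/2,1-\lambda)$. So every value in $[1/2,1)$ occurs.

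Two lemmas are needed. Let $\operatorname{cx}(\omega)$ be the least number of consecutive pieces into which $\omega$ can be cut, each piece being a run or a single letter. Adding a letter raises $\operatorname{cx}$ by at most 1, and passing to a subword does not raise it.

**Lemma 3.3:** *Suppose that (H1) holds. Then:*

**(a)** *$|w_j'M_\omega v_i|\le q$, unless $\omega$ is a run of phase $i$ and $i+|\omega|\equiv j \pmod\ell$. In that case the value is 1.*

**(b)** *$|M_\omega|\to0$ as $\operatorname{cx}(\omega)\to\infty$.*

**(c)** *$\sup_\omega|\rho(a)^{-|\omega|}M_\omega(a)-M_\omega|\to0$ as $a\to a_\infty$, and $\dot\rho$ is as stated in Theorem 3.1.*

**(d)** *For every $\delta>0$ there is $k_0$ such that every word of length $k_0$ satisfies either $|M_\omega|\le\delta$ or $|M_\omega-M_2v_jw_i'M_1|\le\delta$ for some $i,j$. Here $M_1$ and $M_2$ are the products of the parts of $\omega$ before and after a nonempty run.*

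**Proof:** (a) Append to $\omega$ a run of phase $j$ and length $p\equiv i-j \pmod\ell$. By (3.2), $\operatorname{spr}(S_{j,p}M_\omega)\to|w_j'M_\omega v_i|$ as $p\to\infty$. A run of length at least $\ell$ determines its phase modulo $\ell$. So, for $p\ge\ell$, the concatenation is a power of a cyclic shift of the period only in the stated exceptional case. Now use (H1) and (3.1).

(b) Let $C_0$ bound all products, and suppose that $|M_\omega x|\ge\delta$ with $|x|=1$. All intermediate states lie in the annulus $\delta/C_0\le|y|\le C_0$. Cut $\omega$ into consecutive subwords with $\operatorname{cx}=2$ and a remainder with $\operatorname{cx}\le1$.

Given $\eta>0$, if $\operatorname{cx}(\omega)$ is large enough, then two of the states at the cuts are within $\eta$ of each other. The product $P$ between these cuts satisfies $|(I-P)y|\le\eta$ for some $|y|\ge\delta/C_0$. Hence

$$|\det(I-P)|\le(1+C_0)^{n-1}C_0\eta/\delta .$$

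But the word of $P$ is not a run, so $|\det(I-P)|\ge(1-q)^n$. For small $\eta$ this is a contradiction.

(c) For $a$ near $a_\infty$, let $\hat\rho(a)^\ell$ be the modulus of the eigenvalue that continues $\varsigma$. Put $\tilde M_\omega=\hat\rho(a)^{-|\omega|}M_\omega(a)$. The normalized period product keeps the simple eigenvalue $\varsigma$, and its other eigenvalues stay in a smaller disc. Its powers therefore converge to those of $\Pi$ uniformly in the exponent. Thus $\tilde M_\omega\to M_\omega$ uniformly on runs, and hence on words with bounded $\operatorname{cx}$.

By (b), fix $J$ with $|M_\omega|\le1/4$ whenever $\operatorname{cx}(\omega)=J$. For $a$ near $a_\infty$, these words have $|\tilde M_\omega|\le1/2$. Any word is a concatenation of some number $N$ of such words and a remainder with $\operatorname{cx}<J$. Telescoping gives

$$|\tilde M_\omega-M_\omega|\le C(N+1)2^{-N}\sup_{\operatorname{cx}(\omega')\le J}|\tilde M_{\omega'}-M_{\omega'}|.$$

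So the convergence is uniform over all words. In particular the $\tilde M_\omega$ are bounded, which gives $\rho=\hat\rho$ near $a_\infty$.

The formula for $\dot\rho$ is the first-order perturbation formula for a simple eigenvalue. Applying (a) to the one-letter word $(-\sigma_j)$ gives $1-2a_\infty\sigma_jw_{j+1}'Gv_j\le q$. Hence $\dot\rho\ge(1-q)/(2a_\infty)>0$.

(d) By (b), choose $J$ so that $|M_\omega|\le\delta$ whenever $\operatorname{cx}(\omega)\ge J$. Any other word of length $k_0>J$ contains a run of length at least $k_0/J$. Apply (3.2) to that run and take $k_0$ large. ◁

Let $\mathcal I_i(x)$ be the closed convex hull of the numbers $w_{i+|\omega|}'M_\omega x$, taken over all words. This compact interval contains the amplitudes that $x$ can acquire in phase $i$. Denote its centre by $c_i(x)$ and its half-length by $h_i(x)$, and put

$$h(x)=\max_ih_i(x),\qquad \|x\|_*=\sup_{j,\omega}|w_j'M_\omega x|.$$

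Both are seminorms. Since $\mathcal I_{i+|\omega|}(M_\omega x)\subseteq\mathcal I_i(x)$, we have $h(M_\omega x)\le h(x)$. Appending a run of phase $i+|\omega|$ to $\omega$ does not change $w_{i+|\omega|}'M_\omega$. So any two words can be brought to equal length, and (3.3) gives

$$h(M_\omega v_j)\le h(v_j)\le\gamma\qquad\text{for all }\omega,j. \tag{3.5}$$

The controller will move all the intervals $\mathcal I_i(x)$ so that they are centred at zero. A short pulse could be defeated by a switch during the pulse. We therefore spread the input over a window whose length is large but independent of $r$.

**Lemma 3.4 (the centring lemma):** *Suppose that (H1) and (H2) hold. For every $\delta>0$ there is an integer $L$ with the following property. For all $r$ and $x$, there is an input $\nu$ supported in $[r,r+L\ell)$, with $\sum_t|\nu(t)|\le C|x|$, such that every solution of*

$$\xi(t+1)=(A+\omega_ta_\infty G)\xi(t)+B\nu(t),\qquad \xi(0)=x,\quad\omega_t=\pm1, \tag{3.6}$$

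*satisfies $\|\xi(r+L\ell)\|_*\le h(x)+C\delta|x|$.*

**Proof:** Divide the window into $L$ blocks of length $\ell$. On each block $\mathcal B$, choose $\nu$ so that

$$\sum_{t\in\mathcal B}w_{i+t+1}'B\nu(t)=-c_i(x)/L\qquad\text{for all }i\in\mathbb Z. \tag{3.7}$$

The equation for $i+\ell$ is $\varsigma$ times the equation for $i$. Moving the block only permutes the rows of the coefficient matrix and changes their signs. So (H2) provides a solution with $|\nu(t)|\le C|x|/L$.

Fix $K\ge r+L\ell$, a word of length $K$ and an index $j$. Put $p_t'=w_j'\Phi(K,t)$. Then

$$w_j'\xi(K)=\frac1L\sum_{\mathcal B}\Theta_{\mathcal B},\qquad \Theta_{\mathcal B}:=p_0'x+L\sum_{t\in\mathcal B}p_{t+1}'B\nu(t),$$

and $|\Theta_{\mathcal B}|\le C|x|$ for every block.

Choose $J$ so that $\vartheta^J\le\delta$ and so that words with $\operatorname{cx}\ge J$ have products of norm at most $\delta$. Let $\tau\ge0$ be the earliest time for which the subword on $[\tau,K)$ has $\operatorname{cx}\le J$. Cut that subword into at most $J$ pieces. There are three kinds of blocks $\mathcal B=[t_0,t_0+\ell)$.

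*Case 1:* $t_0+\ell<\tau$. Then $|p_t|\le C\delta$ for all $t\le t_0+\ell$, so $|\Theta_{\mathcal B}|\le C\delta|x|$.

*Case 2:* the interval $[t_0,t_1)$, with $t_1=t_0+\ell+J$, lies in one piece. That piece is a run, so $\omega_t=\sigma_{i+t}$ on this interval for some $i$. By (3.2),

$$p_t=s\,w_{i+t}+O(\delta)\qquad (t_0\le t\le t_0+\ell),$$

where $s=p_{t_1}'v_{i+t_1}$. Lemma 3.3(a) gives $|s|\le1$. Using $p_0'=p_{t_0}'\Phi(t_0,0)$ and (3.7), we obtain

$$\Theta_{\mathcal B}=s\big(w_{i+t_0}'\Phi(t_0,0)x-c_i(x)\big)+O(\delta|x|).$$

The first term in the bracket belongs to $\mathcal I_i(x)$. Hence $|\Theta_{\mathcal B}|\le h(x)+C\delta|x|$.

*Case 3:* all other blocks. Such a block starts at most $\ell+J$ steps before $\tau$ or before the end of a piece. There are at most $(J+1)(J+\ell)$ of them.

Take $L\ge(J+1)(J+\ell)/\delta$. Then $|w_j'\xi(K)|\le h(x)+C\delta|x|$. The supremum over $j$, $K$ and the letters from time $r+L\ell$ onwards gives the claim. ◁

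**Proof of Theorem 3.1:** Of two distinct words of equal length, at most one is exceptional in Lemma 3.3(a). Hence $\gamma\le(1+q)/2$. The mean of $w_k'M_\omega v_0$ over the words of length $k$ is $w_k'A^kv_0$, which tends to zero, while $w_k'S_{0,k}v_0=1$. Hence $\gamma\ge1/2$. Below we write $\rho=\rho(a)$.

(i) Choose words $\omega,\tilde\omega$ of a common length $k$, and indices $i,j$, so that

$$\gamma_1:=\tfrac12w_j'(M_\omega-M_{\tilde\omega})v_i>\gamma/(1+\varepsilon).$$

The condition on $r$ forces $r\to\infty$ as $a\downarrow a_\infty$. Choose $p\equiv i-j\pmod\ell$ with $r+2-2k-\ell<p\le r+2-2k$. Let $N$ be the product, at level $a$, of the run of phase $j$ and length $p$, and put $D=\frac12N(M_\omega(a)-M_{\tilde\omega}(a))$. By Lemma 3.3(c) and (3.2),

$$\rho^{-k-p}D=\pm\tfrac12v_iw_j'(M_\omega-M_{\tilde\omega})+o(1),$$

uniformly in the admissible $r$. Since $k+p-r$ is bounded, $\operatorname{spr}D=\rho^r(\gamma_1+o(1))$. This exceeds 1 for $a$ near $a_\infty$, so Lemma 2.2 excludes stabilizability.

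(ii) Let $\delta\in(0,1)$. Take $L$ and $\nu$ from Lemma 3.4, with $x=x(0)$, and take $k_0$ from Lemma 3.3(d). Put $T=r+L\ell+k_0$ and apply

$$u(t-r)=\rho^{t+1}\nu(t),\qquad r\le t<T+r.$$

This is an act-and-wait scheme in the sense of [6]. The inputs depend only on $x(0)$, and the last $r$ inputs before time $T$ vanish. The scheme can therefore be restarted at time $T$.

Let $d(t)=\omega_ta$, and let $\xi$ solve (3.6). By Lemma 3.3(c), $\rho^{-T}x(T)=\xi(T)+O(\delta|x|)$ for $a$ near $a_\infty$, uniformly in $r$ and $\omega$. Apply Lemma 3.3(d) to the last $k_0$ steps, noting that $|\xi(r+L\ell)|\le C|x|$. This gives

$$\rho^{-T}x(T)=sM_2v_j+O(\delta|x|),\qquad |s|\le\|\xi(r+L\ell)\|_*\le h(x)+C\delta|x|,$$

where $s=0$ in the first alternative of (d). By (3.5),

$$h(\rho^{-T}x(T))\le\gamma h(x)+C\delta|x|,\qquad |\rho^{-T}x(T)|\le Ch(x)+C\delta|x|.$$

Hence the norm $W(x)=h(x)+\sqrt\delta\,|x|$ satisfies

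$$W(x(T))\le\rho^T(\gamma+C\sqrt\delta)W(x)\le(1-\varepsilon)\rho^{L\ell+k_0}\big(1+C\sqrt\delta/\gamma\big)W(x).$$

Choose $\delta$ small and then $\eta$ small, so that the last factor multiplying $W(x)$ is less than 1. Since $x(T)$ is affine in each $d(t)$, the same bound holds for all $|d(t)|\le a$. The states within a cycle are bounded by a fixed multiple of $|x|$, so repeating the scheme stabilizes (1.1).

The first limit in (3.4) follows from (i), (ii) and $\rho(a)\downarrow1$. The second follows from monotonicity in $a$ and $\rho(a_\infty+c/r)^r\to e^{c\dot\rho}$. ◁

**Example 3.5:** Let $\phi=(1+\sqrt5)/2$ and

$$A=\frac1\phi\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad G=\frac1\phi\begin{pmatrix}0&1/2\\-1/2&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$

Here $|A|<1$ and $|A\pm G|=1$, and $(A-G)(A+G)$ has eigenvalues $1$ and $\phi^{-4}$. So $a_\infty=1$. Every frozen plant with $|d|\le2$ is Schur, so the instability just above the margin is caused by switching.

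We have $|(A\pm G)^2|=(1+\sqrt2)/\phi^2<0.93$. A nonempty word that is not a power of $(+,-)$ or $(-,+)$ is either a single letter or has two equal, cyclically adjacent letters. Hence (H1) holds with $\ell=2$ and $q=0.93$.

The unit vectors $v_0=w_0$ and $v_1=w_1$ are proportional to $(1,\phi)'$ and $(\phi,1)'$. So (H2) holds and $\dot\rho=1/(5+\sqrt5)$. The matrices $A\pm G$ are nonnegative, and Theorem 3.1 gives

$$a_r=1+\frac{(5+\sqrt5)\ln2}{r}+o\Big(\frac1r\Big).\qquad ◁$$

## 4. Predictor Feedback and the Choice of the Nominal Value

For a nominal value $d_0$, put $A_0=A+d_0G$. The predicted state used in [8] is

$$X=A_0^rx+\sum_{i=1}^rA_0^{r-i}By_i. \tag{4.1}$$

When $\ell=1$, the limit in Theorem 3.1 is attained by a linear function of $X$. The nominal value is an endpoint of $[-a,a]$ and the gain is small. Low-gain feedback for delayed inputs has a long history; see [10].

**Theorem 4.1:** *Suppose that (H1) and (H2) hold with $\ell=1$, and take $d_0=\sigma_0a$. Let $w_a$ be the left eigenvector of $A_0$ for $\varsigma\rho(a)$, chosen continuously with $w_{a_\infty}=w_0$, and put $b=B'w_a/|B'w_a|^2$. For every $\varepsilon>0$ there are $\theta,\eta>0$ such that the feedback*

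$$u=-\varsigma g\,b\,w_a'X,\qquad g=(1+\theta)(\rho(a)-1), \tag{4.2}$$

*makes the origin of (1.2) robustly globally exponentially stable whenever $a_\infty<a<a_\infty+\eta$ and $\gamma\rho(a)^r\le1-\varepsilon$.*

**Proof:** Multiplying $x(t)$ by $(-1)^t$ and $u(t)$ by $(-1)^{t+r+1}$ changes the signs of $A$, $G$ and $\varsigma$, and preserves $\gamma$. So we may assume $\varsigma=1$. Then $v_j=v$ and $w_j=w$ for all $j$. By Lemma 3.3(a) and (3.3), $w'M_\omega v\in[1-2\gamma,q]$ whenever $\omega$ is not a run.

Choose $\theta>0$ and $0<E<1/\gamma-1$ such that $(1+\theta)(\rho^r-1)\le E$ whenever $\gamma\rho^r\le1-\varepsilon$. Note that $E<1$ and $\rho^r\le2$. Checking the two endpoints and using convexity, we get

$$\kappa:=\max_{1-2\gamma\le s\le q}\big(|s|+(1-s)E\big)<1. \tag{4.3}$$

Put $\chi=w_a'X$. For $t\ge r$,

$$\chi(t)=\rho^rw_a'x(t)+e(t),\qquad e(t)=-g\sum_{j=1}^r\rho^{j-1}\chi(t-j). \tag{4.4}$$

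Put $C_1=4\sup_\omega|M_\omega v|$ and $\Xi(t)=\max(|\chi(t)|,|x(t)|/C_1)$. Take a small $\delta>0$ and the corresponding $k_0$ from Lemma 3.3(d). Let $d$ take values $\pm a$, let $t\ge r+k_0$, and suppose that $\Xi\le1$ on $[t-r-k_0,t]$. We show that $\Xi(t+1)$ is bounded by a constant less than 1. Below, $O(\cdot)$ may also depend on $\varepsilon$, and $o(1)$ refers to $a\downarrow a_\infty$ with $\delta$ fixed, uniformly in $r$ and $d$.

On $[t+1-k_0,t+1]$ we have $|e|\le E$. During these $k_0$ steps the inputs acting on the plant are $O(g)$, and so are the increments

$$e(\tau+1)-e(\tau)=(\rho-1)e(\tau)-g\chi(\tau)+g\rho^r\chi(\tau-r).$$

Lemma 3.3(d) therefore gives, for some $t'\in[t+1-k_0,t]$,

$$x(t+1)=M_2v\,w_a'x(t')+O(\delta)+o(1), \tag{4.5}$$

where $M_2$ is replaced by $0$ in the first alternative. By (4.4), $|w_a'x(t')|\le2$. So $|x(t+1)|\le\frac34C_1$, once $\delta$ and then $\eta$ are small.

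If $d(t)=d_0$, then $\chi(t+1)=(\rho-g)\chi(t)$ exactly, and $0<\rho-g<1$.

If $d(t)=-d_0$, then the last letter is not part of a run. Thus $s:=w'M_2v$ lies in $[1-2\gamma,q]$ in both alternatives. By (4.4) and (4.5),

$$\chi(t+1)=s\chi(t')+(1-s)e(t')+O(\delta)+o(1).$$

By (4.3), $|\chi(t+1)|\le(1+\kappa)/2$ for small $\delta$ and $\eta$.

By homogeneity, $\Xi(t+1)\le\max\{\frac34,\rho-g,\frac{1+\kappa}2\}\max_{[t-r-k_0,t]}\Xi$. Hence $x$, $\chi$ and $u$ decay exponentially, uniformly over sign sequences. The closed-loop state is affine in each $d(t)$, so the same holds for all $|d(t)|\le a$. ◁

For scalar plants the analysis is not asymptotic, and it shows how much the other designs lose.

**Theorem 4.2:** *Let $A=\lambda\ge0$, $G=B=1$ and $\beta:=\lambda+a>1$.*

**(i)** *Stabilizability requires $a\beta^r<1$. If $\max(a,\frac12)\beta^r<1$, then $u=-gX$, with $d_0=a$ and $g$ slightly larger than $\beta-1$, achieves robust global exponential stability. In particular, for $a\ge\frac12$ the condition $a\beta^r<1$ is necessary and sufficient.*

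**(ii)** *Let $0<\lambda<1$. If $u=-gX$, with $d_0=0$ and $|\lambda-g|<1$, is robustly stabilizing, then $r<\ln(a/(\beta-1))/\ln(1/\lambda)$.*

**(iii)** *Let $0<\lambda<1$. Suppose that there is a positive definite quadratic form $V$ such that, for every $z\ne0$, some $u$ gives $\max_\pm V(F(\pm a)z+Hu)<V(z)$. Then*

$$r+2\le\pi\sqrt{\frac{\lambda}{2(1-\lambda)(\beta-1)}}\,. \tag{4.6}$$

**Proof:** (i) Necessity is Lemma 2.2 with $k=1$ and $p=r$. For sufficiency put $\mu=\lambda+d(t)$. From (4.1), for $t\ge r$,

$$X(t+1)=(\mu-g)X(t)-(\beta-\mu)g\sum_{j=1}^r\beta^{j-1}X(t-j).$$

It suffices to have $\psi(\mu):=|\mu-g|+(\beta-\mu)g(\beta^r-1)/(\beta-1)<1$ on $[\beta-2\bar a,\beta]$, where $\bar a=\max(a,\frac12)$. The function $\psi$ is convex, and $\psi(\beta)<1$ for $g$ slightly larger than $\beta-1$. At $g=\beta-1$ we have $\psi(\beta-2\bar a)=2\bar a\beta^r-1<1$, and this inequality persists for nearby $g$.

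(ii) Put $c=1-\lambda$, so that $c+g>0$. Substitution shows that the closed loop has a nonzero equilibrium for the constant parameter

$$d=\frac{c(c+g)}{(c+g)(1-\lambda^r)+c\lambda^r}\in\Big(0,\frac{c}{1-\lambda^r}\Big).$$

Robust stability therefore requires $a(1-\lambda^r)<c$, that is, $\beta-1<a\lambda^r$.

(iii) We first reduce the hypothesis to a dissipation inequality, in the spirit of [9]. Let $e_1$ be the first unit vector. For real $f$, put $z^+=F(0)z+Hu+fe_1$ and

$$\Psi(z,u,f)=V(z^+)-V(z)+V(e_1)(a^2x^2-f^2).$$

This function is affine in $f$, and it equals $V(z^+)-V(z)$ at $f=\pm ax$. By hypothesis, the quadratic form $\min_u\Psi$ is negative on the cone $f^2\le a^2x^2$, away from the origin. The strict S-lemma [12] gives $\tau>0$ such that $\min_u\Psi+\tau(a^2x^2-f^2)\le0$ for all $(z,f)$.

For fixed $z$, the function $\Psi+\tau(a^2x^2-f^2)$ is a quadratic that is strictly convex in $u$ and strictly concave in $f$. Its saddle point defines a feedback $u(z)$, with $u(0)=0$, such that

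$$V(z^+)-V(z)\le(\tau+V(e_1))(f^2-a^2x^2)\qquad\text{for all }z,f. \tag{4.7}$$

Start from $z(0)=0$. Put $s(t)=\sin(\pi t/(r+2))$ and $f(t)=s(t+1)-\lambda s(t)$. No nonzero input affects $x$ before time $r+2$, so $x(t)=s(t)$ for $t\le r+1$. Summing (4.7) over $0\le t\le r+1$ gives

$$a^2\le\frac{\sum f(t)^2}{\sum s(t)^2}=1+\lambda^2-2\lambda\cos\frac{\pi}{r+2}\le(1-\lambda)^2+\frac{\lambda\pi^2}{(r+2)^2}.$$

Since $a^2\ge(1-\lambda)^2+2(1-\lambda)(\beta-1)$, inequality (4.6) follows. ◁

The redesigned feedback in [8, Theorem 3.2] is nonlinear, but its Lyapunov function is quadratic. It is therefore subject to (4.6) for every choice of its constants. Table 1 compares the bounds.

| $a$ | Predictor with $d_0=0$ | Any quadratic Lyapunov design | Predictor with $d_0=a$ | Any causal controller |
|---|---|---|---|---|
| 0.51 | $\le5$ | $\le20$ | 67 | 67 |
| 0.501 | $\le8$ | $\le68$ | 691 | 691 |
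| 0.5001 | $\le12$ | $\le220$ | 6929 | 6929 |

**Table 1:** Longest tolerable delay for $x(t+1)=(\frac12+d(t))x(t)+u(t-r)$, $|d(t)|\le a$.

## 5. Concluding Remarks

For a Schur nominal plant just above its open-loop margin, the delay that feedback can tolerate is asymptotically at most the worst-case doubling time (Theorem 2.3). Under (H1) and (H2), it is asymptotically the time needed to grow by the factor $1/\gamma$ (Theorem 3.1). This confirms that part of the loss of robustness observed in [8] belongs to the control problem. In the scalar case, however, the midpoint predictor and quadratic redesign lose much more than is necessary (Theorem 4.2). When the dominant product is a single matrix, a predictor built on that matrix is asymptotically optimal (Theorem 4.1).

We have not determined the exact constant for complex leading eigenvalues, for several dominant products, or when (H2) fails. In those cases we have only the upper bound of Theorem 2.3. The exact asymptotic constant in Example 2.4 also remains open.

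## References

[1] Barabanov, N. E., "Lyapunov indicator of discrete inclusions I–III", *Automation and Remote Control*, 49, 1988.

[2] Blanchini, F., "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions", *IEEE Transactions on Automatic Control*, 39(2), 1994, 428–433.

[3] Foias, C., A. Tannenbaum and G. Zames, "Weighted sensitivity minimization for delay systems", *IEEE Transactions on Automatic Control*, 31(8), 1986, 763–766.

[4] Gonzalez, A., A. Sala, P. Garcia and P. Albertos, "Robustness analysis of discrete predictor-based controllers for input-delay systems", *International Journal of Systems Science*, 44(2), 2013, 232–239.

[5] Guglielmi, N. and V. Protasov, "Exact computation of joint spectral characteristics of linear operators", *Foundations of Computational Mathematics*, 13(1), 2013, 37–97.

[6] Insperger, T., "Act-and-wait concept for continuous-time control systems with feedback delay", *IEEE Transactions on Control Systems Technology*, 14(5), 2006, 974–977.

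[7] Jungers, R. M., *The Joint Spectral Radius: Theory and Applications*, Springer, 2009.

[8] Karafyllis, I. and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays", arXiv:1212.0767, 2012.

[9] Khargonekar, P. P., I. R. Petersen and K. Zhou, "Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory", *IEEE Transactions on Automatic Control*, 35(3), 1990, 356–361.

[10] Lin, Z. and H. Fang, "On asymptotic stabilizability of linear systems with delayed input", *IEEE Transactions on Automatic Control*, 52(6), 2007, 998–1013.

[11] Middleton, R. H. and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants", *IEEE Transactions on Automatic Control*, 52(7), 2007, 1194–1207.

[12] Pólik, I. and T. Terlaky, "A survey of the S-lemma", *SIAM Review*, 49(3), 2007, 371–418.

[13] Ringh, A., J. Karlsson and A. Lindquist, "An analytic interpolation approach to stability margins with emphasis on time delay", arXiv:1912.08734, 2019.

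[14] Shakouri, A., M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback", arXiv:2608.19010, 2026.

[15] Wirth, F., "The generalized spectral radius and extremal norms", *Linear Algebra and its Applications*, 342, 2002, 17–40.

[16] Xie, L.-L. and L. Guo, "How much uncertainty can be dealt with by feedback?", *IEEE Transactions on Automatic Control*, 45(12), 2000, 2203–2217.

[17] Zhang, H., L. Li, J. Xu and M. Fu, "Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise", *IEEE Transactions on Automatic Control*, 60(10), 2015, 2599–2613.
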